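# A sharp batch size threshold for a relayed linear-type estimator in modal regression models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The linear-type estimator of Ma and Xia (2025) evaluates all data batches at one initial estimator, which their theory requires to be close to the true parameter. We study what happens when each batch is instead evaluated at the fit returned by the preceding batch. With $n$ observations, batch size $m$ and bandwidth $h$, the sampling noise acts as a temperature equal to $1/(8\sqrt\pi\,mh)$. This leads to a sharp threshold $m^*=\log(nh^3)/(8\sqrt\pi\,h\,d^*)$, where $d^*$ is the greatest depth of a false mode of the population objective. Below the threshold, one pass is consistent from every initial value. Above it, there is an open set of initial values from which the iterates stay away from the true parameter. The results hold in fixed dimension, under smoothness, moment and critical set conditions, for $h=n^{-\alpha+o(1)}$ with $0<\alpha<1/3$ and $mh$ at least of order $\log n$. A confining penalty acts outside a known ball containing the parameter. If the mode is nondegenerate and $nh^7=O(1)$, one pass with two batch sizes attains the normal limit of the full-sample kernel estimator. An example shows that the corresponding stochastic gradient method can abandon the true mode.

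**KEYWORDS** Modal regression; massive data; global convergence; batch size; large deviations

## 1. Introduction

Modal regression describes the most likely value of a response given its covariates. It is usually fitted by maximizing a kernel objective (Kemp & Santos Silva, 2012; Yao & Li, 2014). When the conditional density has several peaks, this objective can have false local maxima however large the sample is. The difficulty is more serious for massive data, because every restart requires further passes through the batches.

Three lines of work are relevant. The first concerns computation for modal regression. Yao and Li (2014) proposed a modal expectation-maximization (EM) algorithm, and Yamasaki and Tanaka (2019) studied the convergence of related reweighting schemes. Wang and Li (2021) and Jin et al. (2023) developed distributed estimators. Ma and Xia (2025) computed the EM step from two sums per batch and called the result the linear-type estimator of modal regression (LEMR). Their analysis assumes an initial error of at most the order of the bandwidth. None of these results shows that the iteration reaches the global mode from an arbitrary initial value.

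The second line uses noise to leave local optima. Stochastic EM (Celeux & Diebolt, 1985) and simulated annealing inject the noise deliberately, and Hajek (1988) showed that the deepest false optimum determines the admissible cooling schedules. Building on Freidlin and Wentzell (2012), Azizian et al. (2024, 2025) described the long-run law and the global hitting time of stochastic gradient descent with a fixed sub-Gaussian gradient oracle. The energy in their theory depends on the noise, and its optimum need not be that of the objective; see also Cheng et al. (2020).

The third line matches the preconditioner to the covariance of the gradient noise. Ahn et al. (2012), Mandt et al. (2017) and Smith et al. (2018) used this idea for approximate posterior sampling. Their arguments apply near an optimum or when the fitted law is close to the true one, and they treat the preconditioner as accurately known.

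In LEMR, the two sums from a single batch already define a fit. We ask whether passing that fit to the next batch can remove the need for a good initial estimator. We find that the weighted Gram matrix in LEMR matches the noise covariance at every parameter value, even under heteroscedasticity. The iterates therefore follow, on the logarithmic scale, a Gibbs law for the modal objective itself. Under the conditions of Section 2.3, we determine the batch size at which global convergence is lost, including its constant. To our knowledge, this is the first global convergence theorem for an EM-type iteration in modal regression that allows multimodal errors.

The results cited above do not apply to this iteration. Its transition law changes with $n$, and near the threshold its preconditioner is estimated from an effective sample of order $\log n$, which also supplies the gradient.

Section 2 gives the algorithm and the main results, and Section 3 compares it with gradient updates. The proofs are in the Appendix. The study is asymptotic and contains no numerical experiments.

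## 2. Methodology

### 2.1. The linear-type update

Let $f(y\mid x)$ be the conditional density of a scalar response $Y$ given $X=x\in\mathbb R^p$, and suppose that its mode is $x^\top\beta_0$. Divide the observations into $K=\lfloor n/m\rfloor$ batches $\mathcal H_1,\dots,\mathcal H_K$ of size $m\le n$. With $\phi$ the standard normal density, put

$$
V_k(\beta)=\frac1{mh}\sum_{i\in\mathcal H_k}X_iX_i^\top\phi\Big(\frac{Y_i-X_i^\top\beta}h\Big),\qquad
U_k(\beta)=\frac1{mh}\sum_{i\in\mathcal H_k}X_iY_i\,\phi\Big(\frac{Y_i-X_i^\top\beta}h\Big).
$$

LEMR is $(\sum_kV_k)^{-1}\sum_kU_k$, with every term evaluated at the same initial estimator.

### 2.2. Relay-LEMR

We keep this formula and change the evaluation points. Let $B>\|\beta_0\|$ be a known constant, and let $R(\beta)=(\|\beta\|-B)_+^3$.

**Algorithm 1** Relay-LEMR

*Input:* the batches, the bandwidth $h$ and an initial value $b_0$.

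1. For $k=1,\dots,K$, compute $V_k=V_k(b_{k-1})$ and $U_k=U_k(b_{k-1})$, and pass
$$b_k=V_k^{-1}\{U_k-h^2\nabla R(b_{k-1})\}$$
to the next batch. If $V_k$ is singular, set $b_k=b_{k-1}$.
2. Compute $\widehat\beta=(\sum_kV_k)^{-1}\sum_kU_k$.

*Output:* $\widehat\beta$.

The penalty prevents the iterates from drifting away from the data. Inside the ball of radius $B$, the update is exactly the LEMR formula for one batch. Each observation is read once, only $O(p^2)$ numbers are stored, and no artificial noise is added.

### 2.3. Theoretical analysis

Define

$$
Q(\beta)=E f(X^\top\beta\mid X),\qquad D(\beta)=E\{XX^\top f(X^\top\beta\mid X)\},\qquad L=Q-R,\qquad \gamma=8\sqrt\pi\,mh .
$$

Primes on $f$ denote derivatives in $y$. We use four conditions.

**(C1)** The observations are iid, $p$ is fixed, $E\|X\|^4<\infty$ and $E(XX^\top)$ is positive definite.

**(C2)** The density $f(y\mid x)$ is positive and three times continuously differentiable in $y$, with $f,f',f'',f'''$ uniformly bounded. Its unique global maximizer in $y$ is $x^\top\beta_0$.

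**(C3)** The critical set $\mathcal S=\{\nabla L=0\}$ is a finite union of sets, within each of which any two points are joined by a rectifiable curve.

**(C4)** $h=n^{-\alpha+o(1)}$ for some $0<\alpha<1/3$.

Conditions (C1) and (C2) allow skewed, heteroscedastic and multimodal errors, and they make $\beta_0$ the unique global maximizer of $L$. Condition (C3) is of the kind used by Azizian et al. (2024). It holds if $\mathcal S$ is finite. It also holds if $Q$ is real analytic, because $\mathcal S$ is then compact and semianalytic (Bierstone & Milman, 1988). This covers normal covariates with independent errors from a finite normal mixture.

We first describe one step of the algorithm.

**Proposition 2.1.** *Suppose that* (C1), (C2) *and* (C4) *hold and that $\liminf mh/\log n>0$. Given $b_{k-1}=\beta$, there is a function $\Delta$ of $\beta$ and the $k$th batch that equals $b_k-b_{k-1}$ except with probability $O(n^{-M})$ for every $M$, and that satisfies*

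$$
\|\Delta\|\le hn^{o(1)},\qquad E\Delta=h^2\{D(\beta)^{-1}\nabla L(\beta)+o(1)\},\qquad \operatorname{Cov}\Delta=\frac{2h^2}{\gamma}\{D(\beta)^{-1}+o(1)\}. \tag{1}
$$

*All bounds are uniform over bounded sets of $\beta$.*

**Remark 2.1.** The same matrix appears in the drift and the covariance, as for a Langevin diffusion with time step $h^2$ and inverse temperature $\gamma$. A direct bound on the bias caused by inverting $V_k$ has order $h/\gamma$, which would swamp the drift when $\gamma$ is logarithmic. The proof gains the missing factor $h$ because $V_k$ is even in each residual.

For $q<L(\beta)$, let $\mathcal C(\beta,q)$ be the connected component of $\{L>q\}$ that contains $\beta$. The *depth* of $\beta$ is the descent needed to reach a higher point:

$$
d(\beta)=\inf\Big\{s>0:\ \sup_{\mathcal C(\beta,\,L(\beta)-s)}L>L(\beta)\Big\},\qquad d^*=\sup_{\beta\ne\beta_0}d(\beta).
$$

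Thus $d(\beta_0)=\infty$, and only local maxima have positive depth. Write

$$\pi_n(G)=\frac1K\sum_{k=0}^{K-1}P(b_k\in G)$$

for the expected fraction of iterates in a set $G$.

**Theorem 2.1.** *Suppose that* (C1)–(C4) *hold, that the nonrandom initial values $b_0$ converge to some $b\in\mathbb R^p$, and that*

$$\frac{\log(nh^3)}{\gamma}\to t\in[0,\infty). \tag{2}$$

*Fix $q<L(b)-t$ and let $\mathcal C=\mathcal C(b,q)$.*

(i) *With probability tending to one, $b_k\in\mathcal C$ for all $k\le K$.*

(ii) *If $t>0$, then $\pi_n(G)\to1$ for every open set $G$ containing $\mathcal M=\{\beta\in\mathcal C:d(\beta)\ge t\}$.*

(iii) *If $t>0$ and $\mathcal M=\{z\}$, then $\widehat\beta\to z$ in probability. Moreover, for every nonempty open set $G\subset\mathcal C(z,L(z)-t)$,*

$$\gamma^{-1}\log\pi_n(G)\to\sup_GL-L(z). \tag{3}$$

In words, the algorithm leaves the modes of depth less than $t$, and (3) is the logarithmic form of the Gibbs law proportional to $e^{\gamma L}$. The threshold follows.

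**Corollary 2.1.** *Suppose that* (C1)–(C4) *and* (2) *hold.*

(a) *If $t>d^*$, then $\widehat\beta\to\beta_0$ in probability and $\pi_n(G)\to1$ for every neighbourhood $G$ of $\beta_0$, uniformly over bounded sets of initial values.*

(b) *If $t<d^*$, there are a neighbourhood $G$ of $\beta_0$ and a nonempty open set of initial values from each of which, with probability tending to one, no iterate enters $G$.*

**Remark 2.2.** When $d^*>0$, the two cases are separated by the batch size

$$m^*=\frac{\log(nh^3)}{8\sqrt\pi\,h\,d^*}.$$

An upper bound on $d^*$ is enough to choose $m$. On the segment from $\beta$ to $\beta_0$ we have $L>-R(\beta)$, by convexity of $R$. Hence $d(\beta)\le Q(\beta)$, and every $t>\sup f$ is admissible. Batches with $mh=o(\log n)$ are not covered.

**Remark 2.3.** Ma and Xia (2025) were concerned with contamination of the machine that supplies the initial value. By the uniformity in (a), that machine may be corrupted arbitrarily, provided that it contributes only a bounded $b_0$ that is independent of the other batches.

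Larger batches give more accuracy once the mode has been found. Fix $t>d^*$, put $N=nh^3$, and consider the following single pass.

1. Apply Algorithm 1 to the first $\lfloor n/\log n\rfloor$ observations, with $m=\lceil\log N/(8\sqrt\pi\,th)\rceil$.
2. Starting from its output, apply Algorithm 1 to the remaining observations with $m=\lceil N^{2/3}/h\rceil$. Omit the first $\lceil K/\log n\rceil$ of these $K$ batches from the final sums, and call the result $\widetilde\beta$.

**Theorem 2.2.** *Suppose that* (C1)–(C4) *hold, that $nh^7=O(1)$, and that $J=-\nabla^2Q(\beta_0)$ is positive definite. Then, for any bounded sequence of nonrandom initial values,*

$$
\sqrt{nh^3}\Big[\widetilde\beta-\beta_0-\frac{h^2}2J^{-1}E\{Xf'''(X^\top\beta_0\mid X)\}\Big]\ \xrightarrow{d}\ \mathcal N\Big(0,\frac1{4\sqrt\pi}J^{-1}D(\beta_0)J^{-1}\Big).
$$

**Remark 2.4.** This is the normal limit of the full-sample kernel estimator (Yao & Li, 2014), and $h\asymp n^{-1/7}$ gives the rate $n^{-2/7}$. The usual condition $nh^5\to\infty$ is not needed, so the bandwidth $n^{-1/4}$ mentioned by Ma and Xia (2025) is covered. The local part of the proof follows the averaging argument of Polyak and Juditsky (1992). For earlier recursive estimation of a density mode, see Tsybakov (1990).

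## 3. Comparison with gradient updates

Omitting $V_k^{-1}$ from the increment in Algorithm 1 gives

$$b_k=b_{k-1}+U_k-V_kb_{k-1}-h^2\nabla R(b_{k-1}). \tag{4}$$

This is stochastic gradient ascent on the penalized kernel objective, with step size $h^2$. The next result shows that sampling noise alone does not explain Corollary 2.1.

**Proposition 3.1.** *There is a model with $p=1$ and $\beta_0=0$ that satisfies* (C1)–(C3) *and has the following property. Under* (C4) *and* (2) *with any $t\in(0,\infty)$, the iterates* (4) *started at $3$ satisfy $\pi_n([-1/2,1/2])\to0$. For all sufficiently large $t$, the same holds when they are started at $\beta_0$.*

## References

Ahn, S., Korattikara, A., & Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *International Conference on Machine Learning*.

Azizian, W., Iutzeler, F., Malick, J., & Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

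Azizian, W., Iutzeler, F., Malick, J., & Mertikopoulos, P. (2025). The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations. arXiv:2503.16398.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, *67*, 5–42.

Celeux, G., & Diebolt, J. (1985). The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, *2*, 73–82.

Cheng, X., Yin, D., Bartlett, P. L., & Jordan, M. I. (2020). Stochastic gradient and Langevin processes. *International Conference on Machine Learning*.

Evans, L. C., & Ishii, H. (1985). A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities. *Annales de l'Institut Henri Poincaré C*, *2*(1), 1–20.

Freidlin, M. I., & Wentzell, A. D. (2012). *Random perturbations of dynamical systems* (3rd ed.). Springer.

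Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, *13*(2), 311–329.

Jin, J., Liu, S., & Ma, T. (2023). Distributed penalized modal regression for massive data. *Journal of Systems Science and Complexity*, *36*. doi:10.1007/s11424-022-1197-2.

Kemp, G. C. R., & Santos Silva, J. M. C. (2012). Regression towards the mode. *Journal of Econometrics*, *170*(1), 92–101.

Ma, X., & Xia, X. (2025). An algorithm for distributed parameter estimation in modal regression models. *Statistical Theory and Related Fields*, *9*(2), 101–123.

Mandt, S., Hoffman, M. D., & Blei, D. M. (2017). Stochastic gradient descent as approximate Bayesian inference. *Journal of Machine Learning Research*, *18*(134), 1–35.

Polyak, B. T., & Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, *30*(4), 838–855.

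Smith, S. L., Duckworth, D., Rezchikov, S., Le, Q. V., & Sohl-Dickstein, J. (2018). Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*(4), 389–434.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, *26*(1), 31–37.

Wang, K., & Li, S. (2021). Robust distributed modal regression for massive data. *Computational Statistics & Data Analysis*, *160*, 107225.

Yamasaki, R., & Tanaka, T. (2019). Kernel selection for modal linear regression: Optimal kernel and IRLS algorithm. *IEEE International Conference on Machine Learning and Applications*.

Yao, W., & Li, L. (2014). A new regression model: Modal linear regression. *Scandinavian Journal of Statistics*, *41*(3), 656–671.

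## Appendix. Proofs

Put $\lambda=mh$, $\rho_n=\exp(\sqrt{\log n})$ and $\nu=\int u^2\phi^2(u)\,du=1/(4\sqrt\pi)$, so that $\gamma=2\lambda/\nu$. The positive constants $c$ and $C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$.

### Proof of Proposition 2.1

Index the batch by $1,\dots,m$, drop the subscript $k$, and put

$$
u_i=\frac{Y_i-X_i^\top\beta}h,\qquad A=\frac1\lambda\sum_iX_iu_i\phi(u_i),\qquad T=\frac1\lambda\sum_iu_i^2\phi(u_i).
$$

Then $U=V\beta+hA$. Let $\Gamma=V^{-1}$ if $V\succeq\rho_n^{-1}I$ and $T\le\rho_n$, and let $\Gamma=0$ otherwise. Define

$$\Delta=\Gamma\{hA-h^2\nabla R(\beta)\}.$$

A weighted least squares fit is a projection, so $A^\top V^{-1}A\le T$. Hence $\|\Gamma A\|\le\rho_n$ and $\|\Delta\|\le Ch\rho_n$.

*The truncation.* By positivity and continuity of $f$, there is a constant $r$ such that

$$E\{XX^\top 1(\|X\|^2\le r,\ |u|\le a)\}\succeq cahI,\qquad 1\le a\le1/h.$$

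We use the matrix Chernoff bound (Tropp, 2012). If a sum of independent positive semidefinite $p\times p$ matrices of norm at most $r$ has mean $\succeq\mu I$, then the sum is $\succeq\mu I/2$ except with probability $pe^{-\mu/(8r)}$. It follows that

$$P\{V\not\succeq ca\phi(a)I\}\le pe^{-c\lambda a}. \tag{A1}$$

Also $Ee^{\lambda T}\le(1+Ch)^m\le e^{C\lambda}$, so $P(T>\rho_n-1)\le e^{-\lambda\rho_n/2}$ for large $n$. Taking $a=(\log n)^{1/4}$ in (A1) shows that $P(\Gamma=0)$ is negligible.

For each fixed $j$ we have $\rho_n^je^{-c\lambda}=o(1/\lambda)$. Taking $a=1$ in (A1) therefore shows that all moments of $\|\Gamma\|$ are bounded. Let $D_h=EV=D+O(h^2)$. Since $E\|V-D_h\|^2\le C/\lambda$, we also obtain $E\|\Gamma-D_h^{-1}\|^2\le C/\lambda$.

*The mean.* Let $\bar\Gamma(x,u)=E(\Gamma\mid X_1=x,u_1=u)$. We claim that

$$\|\bar\Gamma(x,u)-D_h^{-1}\|\le C(1+\|x\|^2)/\lambda. \tag{A2}$$

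Let $V_-$ and $T_-$ omit the first observation. By the preceding bounds, the event $\mathcal E=\{V_-\succeq cI,\ T_-\le\rho_n-1\}$ fails with probability at most $Ce^{-c\lambda}$, so its complement contributes $o(1/\lambda)$. On $\mathcal E$, we have $\Gamma=V^{-1}$ and $\|V^{-1}-V_-^{-1}\|\le C\|x\|^2/\lambda$. With $\delta=V_--D_h$,

$$V_-^{-1}-D_h^{-1}=-D_h^{-1}\delta D_h^{-1}+D_h^{-1}\delta V_-^{-1}\delta D_h^{-1}.$$

Now $E\delta=-D_h/m$ and $E\|\delta\|^2\le C/\lambda$, which gives (A2).

The function $\bar\Gamma(x,u)$ is even in $u$, whereas $u\phi(u)$ is odd. Consequently,

$$
E(\Gamma A)-D_h^{-1}EA=E\int\{\bar\Gamma(X,u)-D_h^{-1}\}Xu\phi(u)\{f(X^\top\beta+hu\mid X)-f(X^\top\beta\mid X)\}\,du ,
$$

and this is $O(h/\lambda)$ by (A2).

Put $Q_h(\beta)=E\int\phi(u)f(X^\top\beta+hu\mid X)\,du$. Integration by parts gives $EA=h\nabla Q_h$, and (A2) gives $E\Gamma=D_h^{-1}+O(1/\lambda)$. Thus

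$$E\Delta=h^2\{D_h^{-1}\nabla(Q_h-R)+O(1/\lambda)\}. \tag{A3}$$

*The covariance.* Let $Z=\sqrt\lambda(A-EA)$. Conditions (C1) and (C2) give $\operatorname{Cov}Z=\nu D+o(1)$ and $E\|Z\|^4\le C$. We have

$$\Delta=h\lambda^{-1/2}\Gamma Z+h^2\Gamma\nabla(Q_h-R).$$

Here $\Gamma\to D^{-1}$ in fourth mean, and $E\|\Gamma-E\Gamma\|^2\le C/\lambda$. Therefore

$$\Delta-E\Delta=h\lambda^{-1/2}(D^{-1}Z+\eta),\qquad E\eta=0,\quad E\|\eta\|^2\to0. \tag{A4}$$

Equations (A3) and (A4) imply (1). ∎

### Proof of Theorem 2.1

We work with the chain whose increments are $\Delta$, and denote its transition operator by $\mathcal P$. Outside a negligible event, it agrees with Algorithm 1 until time $K$ or until it leaves a fixed bounded set. Let $\sigma$ be its exit time from $\mathcal C$.

For a fixed $g\in C^2$ and $1\le a\le C\log n$, Taylor's formula and (1) give, uniformly on bounded sets,

$$
\mathcal Pe^{ag}=e^{ag}\Big[1+ah^2\Big\{\nabla g^\top D^{-1}\Big(\nabla L+\frac a\gamma\nabla g\Big)+o(1)\Big\}\Big]. \tag{A5}
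$$

Indeed, the Hessian of $g$ contributes $O(aE\|\Delta\|^2)=o(ah^2)$, and the cubic remainder is at most $h^3n^{o(1)}$.

The function $L$ tends to $-\infty$ at infinity. The set $\mathcal S$ is compact because $\nabla Q$ is bounded. By (C3), $L$ has finitely many critical values.

*The case $t=0$.* Increase $q$ so that, for some $\epsilon>0$, the interval $[q,q+\epsilon]$ lies below $L(b)$ and contains no critical value. Take $a=2\epsilon^{-1}\log n=o(\gamma)$ and $F=e^{-a(L-q)}$. By (A5), $\mathcal PF-F$ is nonpositive on $\mathcal C\cap\{L\le q+\epsilon\}$, and it is at most $n^{-2}$ elsewhere in $\mathcal C$. For large $n$, $F(b_0)\le n^{-2}$ and $F(b_\sigma)\ge1/2$. Hence $P(\sigma\le K)\le2(K+1)n^{-2}\to0$.

From now on $t>0$, so that $\gamma\asymp\log n$ and $\gamma^{-1}\log(Kh^2)\to t$. We identify the exponential order of the occupation measure using test functions, in the spirit of the viscosity method of Evans and Ishii (1985).

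*Step 1: the occupation exponent.* Put $q_0=q-t-2$. Let $\Omega$ be an open ball containing $\mathcal S\cup\{L\ge q_0\}$, and let $\tau$ be the exit time from $\Omega$. For either $\kappa=1/K$ or $\kappa=\gamma^2/K$, define

$$\mu_n(G)=h^2E\sum_{k<\tau}(1-\kappa)^k1(b_k\in G).$$

The total mass is at most $h^2/\kappa=e^{\gamma(t+o(1))}$. For locally bounded $F$, telescoping gives

$$
\int\{(1-\kappa)\mathcal PF-F\}\,d\mu_n=h^2\big[E\{(1-\kappa)^\tau F(b_\tau);\tau<\infty\}-F(b_0)\big]. \tag{A6}
$$

Let $H(\beta,\xi)=\xi^\top D(\beta)^{-1}\{\xi+\nabla L(\beta)\}$. Since $\kappa=o(h^2)$, (A5) shows that for $F=e^{\gamma g}$ the integrand in (A6) is

$$\gamma h^2e^{\gamma g}\{H(\cdot,\nabla g)+o(1)\}. \tag{A7}$$

Every subsequence has a further subsequence along which $\gamma^{-1}\log\mu_n(O)$ converges in $[-\infty,t]$ for all open balls $O$ with rational centre and radius. Let $W(\beta)$ be the infimum of these limits over the balls containing $\beta$. Then $W$ is upper semicontinuous and $W\le t$. For continuous $g$, open $G$ and compact $\mathcal K$, approximation by small balls gives

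$$
\liminf\frac1\gamma\log\int_Ge^{\gamma g}d\mu_n\ge\sup_G(W+g),\qquad
\limsup\frac1\gamma\log\int_{\mathcal K}e^{\gamma g}d\mu_n\le\max_{\mathcal K}(W+g). \tag{A8}
$$

Our final conclusions do not depend on the subsequence, so they hold along the whole sequence.

The function $W$ is not identically $-\infty$ on $\Omega$. Otherwise, choose $g$ with $g(b)=0$ and $g=-t-1$ outside a small ball around $b$. After division by $h^2$, the left side of (A6) would have absolute value at most $e^{-\gamma(1-o(1))}$, while the right side has absolute value $e^{o(\gamma)}$.

*Step 2: regularity.* We claim that, for $g$ of class $C^2$ near $z\in\Omega$,

$$W+g\text{ has a finite local maximum at }z\quad\Longrightarrow\quad H(z,\nabla g(z))\le0. \tag{A9}$$

Subtract $\|\cdot-z\|^2$ from $g$, and interpolate to a large negative constant outside a small ball. Then $z$ is the only maximizer of $W+g$ on $\overline\Omega$, with value $M$ say, and $g\le M-1$ outside $\Omega$. If $H(z,\nabla g(z))>0$, then (A7) and (A8) make the left side of (A6) at least $h^2e^{\gamma(M-o(1))}$. The right side is at most $h^2e^{\gamma(M-1)}$. This proves (A9).

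On $\Omega$, the inequality $H(\beta,\xi)\le0$ implies $\|\xi\|<\Lambda$ for a constant $\Lambda$. Suppose that the closed ball of radius $2r$ around $z$ lies in $\Omega$, that $\|z'-z\|\le r$, and that $W(z')>-\infty$. Maximize

$$W(\beta)-\Lambda\|\beta-z\|-M(\|\beta-z\|-r)_+^3$$

over this ball. For large $M$ the maximizer is interior, and (A9) forces it to be $z$. Thus $W(z)\ge W(z')-\Lambda\|z-z'\|$. Since $\Omega$ is connected, $W$ is finite and Lipschitz on $\Omega$.

If $W$ is differentiable at $z$, then for $\epsilon>0$ and small $r$ the function

$$W(\beta)-\nabla W(z)^\top(\beta-z)-\epsilon r^{-1}\|\beta-z\|^2$$

has an interior maximum in the ball of radius $r$ around $z$. Applying (A9) and letting $r\to0$ and then $\epsilon\to0$ gives $H(z,-\nabla W(z))\le0$. For $v=W-L$, this reads

$$\nabla v^\top D^{-1}\nabla v+\nabla v^\top D^{-1}\nabla L\le0\quad\text{almost everywhere in }\Omega .$$

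We draw two consequences.

- The function $v$ is nonincreasing along solutions of $\dot\beta=D^{-1}\nabla L$ in $\Omega$. This follows by mollifying the inequality $\nabla v^\top D^{-1}\nabla L\le0$.
- The function $v$ takes finitely many values on $\mathcal S$. Indeed, $\|\nabla v\|\le C\|\nabla L\|$ almost everywhere, so $v$ is $Cr$-Lipschitz on a ball of radius $r$ around a critical point. It is therefore constant on rectifiable curves in $\mathcal S$, and (C3) applies.

*Step 3: a maximum principle.* Let $s\ge q_0$, and let $O$ be a nonempty union of components of $\{L>s\}$. Put $\ell=L(b)$ if $b\in O$, and $\ell=s$ otherwise. We claim that

$$\sup_Ov\le\max\Big\{\max_{O\cap\mathcal S}v,\ -\ell\Big\}. \tag{A10}$$

First suppose that $s$ is a regular value. The components of $\{L>s\}$ are then finitely many and have disjoint closures. For $0<\theta<1$, let $F=e^{-\theta\gamma(L-s)}$ on $O$ and $F=1$ elsewhere.

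Outside $O$ we have $\mathcal PF\le F$, because $F\le1$. For large $n$, a step from $O$ cannot reach another component, so $\mathcal PF\le\mathcal Pe^{-\theta\gamma(L-s)}$ on $O$. Equations (A6) and (A7) now give

$$\gamma\int_OF\,\{\theta(1-\theta)\nabla L^\top D^{-1}\nabla L-o(1)\}\,d\mu_n\le F(b_0).$$

Let $\mathcal K\subset O$ be a compact neighbourhood of $O\cap\mathcal S$. The gradient of $L$ is bounded away from zero on $O\setminus\mathcal K$, so

$$c\int_{O\setminus\mathcal K}F\,d\mu_n\le\int_{\mathcal K}F\,d\mu_n+F(b_0).$$

By (A8), $\sup_O(W-\theta L)\le\max\{\max_{\mathcal K}(W-\theta L),-\theta\ell\}$. Shrinking $\mathcal K$ and letting $\theta\uparrow1$ proves (A10). If $s$ is a critical value, apply this result to $O\cap\{L>s'\}$ and let $s'\downarrow s$.

*Step 4: comparison within a component.* Let $\mathcal D$ be a component of $\{L>s\}$, where $s\ge q_0$. We claim that

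$$v(\beta)\le\max\{v(\beta'),-s\}\qquad\text{for }\beta,\beta'\in\mathcal D, \tag{A11}$$

$$v(\beta)\le\max\{v(b),-L(b)\}\qquad\text{if }\beta,b\in\mathcal D. \tag{A12}$$

Suppose that one of these fails. Choose $w\notin v(\mathcal S)$ strictly between its two sides. By connectedness, $\mathcal D\cap\{v=w\}$ is nonempty. Since $L=s$ on $\partial\mathcal D$, the maximum of $L$ on this set is attained at some point $z$, with value $s'>s$. The point $z$ is not critical.

On each component of $\{L>s'\}$ inside $\mathcal D$, the function $v-w$ has no zero. Let $O$ be the union of those on which $v<w$. The flow from $z$ immediately enters $\{L>s'\}$ and has $v\le w$ by Step 2, so it enters $O$. Hence $\sup_Ov=w$.

Now apply (A10) to $O$ at level $s'$. We have $\max_{O\cap\mathcal S}v<w$, because $v(\mathcal S)$ is finite. If (A11) failed, then $-\ell<-s<w$. If (A12) failed, then either $b\in O$ or $L(b)\le s'$, and in both cases $-\ell\le-L(b)<w$. Thus $\sup_Ov<w$, a contradiction.

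*Step 5: proof of* (i). Take $\kappa=1/K$. By (A12) and $W(b)\le t$,

$$W\le t+L-L(b)\quad\text{on }\mathcal C(b,q_0). \tag{A13}$$

Let $\epsilon>0$ be small. Let $\zeta$ be a smooth function of $L$, with values in $[0,1]$, that equals $1$ when $L\le q+\epsilon$ and $0$ when $L\ge q+2\epsilon$. For large $n$, $\zeta(b_0)=0$ and $\zeta(b_\sigma)=1$. By (1), $|\mathcal P\zeta-\zeta|\le Ch^21(L\le q+3\epsilon)$ on $\Omega$. Therefore

$$P(\sigma\le K)\le E\zeta(b_{\sigma\wedge K})\le C\mu_n(\overline{\mathcal C}\cap\{L\le q+3\epsilon\}).$$

Using (A8) and (A13), and letting $\epsilon\to0$, we obtain

$$\limsup\gamma^{-1}\log P(\sigma\le K)\le t+q-L(b)<0 .$$

This proves (i). The same argument with $q_0+1$ in place of $q$ gives an exponent below $-t-1$, and hence

$$Kh^2P(\tau\le K)\to0. \tag{A14}$$

*Step 6: proof of* (ii). Suppose that $z\in\overline{\mathcal C}$ and $W(z)=t$. By (A13), $z\in\mathcal C$. For $0<r<t$ we have $v(z)>-(L(z)-r)$. Applying (A11) in both directions shows that $v$ is constant on $\mathcal C(z,L(z)-r)$. Letting $r\uparrow t$ yields

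$$W=t+L-L(z)\quad\text{on }\mathcal C(z,L(z)-t). \tag{A15}$$

Since $W\le t$, this component contains no point higher than $z$. Hence $z\in\mathcal M$.

If $G\supset\mathcal M$ is open, it follows that the maximum of $W$ on $\overline{\mathcal C}\setminus G$ is less than $t$. With $\kappa=1/K$, (A8) gives

$$\pi_n(G^c)\le P(\sigma\le K)+\frac{C\mu_n(\overline{\mathcal C}\setminus G)}{Kh^2}+o(1)\to0 .$$

*Step 7: proof of* (iii). For both choices of $\kappa$, part (i) gives $\mu_n(\overline{\mathcal C})=e^{\gamma(t+o(1))}$. So $W$ attains the value $t$ on $\overline{\mathcal C}$, necessarily at the unique point $z$ of $\mathcal M$. By (A8), (A15) and continuity,

$$\gamma^{-1}\log\mu_n(G)\to t+\sup_GL-L(z)>0 .$$

For $\kappa=1/K$, (A14) gives $Kh^2\pi_n(G)\le4\mu_n(G)+o(1)$. For $\kappa=\gamma^2/K$, the terms with $k\ge K$ have negligible mass, so $Kh^2\pi_n(G)\ge\mu_n(G)-o(1)$. This proves (3).

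Finally, with $\bar V=K^{-1}\sum_kV_k$,

$$\bar V(\widehat\beta-z)=\frac1K\sum_k\{V_k(b_{k-1}-z)+hA_k\}.$$

By (i), we may insert the predictable indicators $1(k\le\sigma)$ in the sum. The conditional means of $\|V_k\|$ and $\|A_k\|$ are bounded. The resulting average therefore has expected norm at most $C\int_{\mathcal C}\|\beta-z\|\,d\pi_n+o(1)$, which tends to zero by (ii). By (A1), the fraction of batches with $V_k\succeq cI$ tends to one in probability. Thus $\|\bar V^{-1}\|=O_p(1)$ and $\widehat\beta\to z$ in probability. ∎

### Proof of Corollary 2.1

For (a), choose $q$ so low that $\beta_0\in\mathcal C(b,q)$. Then $\mathcal M=\{\beta_0\}$ and Theorem 2.1 applies. Uniformity follows because every bounded sequence of initial values has a convergent subsequence.

For (b), choose $z\ne\beta_0$ and $s$ with $t<s<d(z)$. For all $b$ near $z$, Theorem 2.1(i) confines the iterates to $\mathcal C(z,L(z)-s)$, on which $L\le L(z)$. Take $G=\{L>L(z)\}$. ∎

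### Proof of Theorem 2.2

By Corollary 2.1, the first stage is consistent. It is independent of the remaining data, so it suffices to analyse the second stage from nonrandom initial values $b_0\to\beta_0$.

Put $D_0=D(\beta_0)$, $k_0=\lceil K/\log n\rceil$ and $K'=K-k_0$. In this stage $\lambda\sim N^{2/3}$ and $K'h^2\sim N^{1/3}$.

Taylor's formula gives $\nabla Q_h(\beta_0)=\frac12h^2E\{Xf'''(X^\top\beta_0\mid X)\}+o(h^2)$. Also $\nabla^2Q_h\to\nabla^2Q$ uniformly, and the third derivatives are bounded. Hence $\nabla Q_h$ has a zero

$$\beta_h=\beta_0+\tfrac12h^2J^{-1}E\{Xf'''(X^\top\beta_0\mid X)\}+o(h^2). \tag{A16}$$

With $e=\beta-\beta_h$, we have $D_h^{-1}\nabla Q_h(\beta)=-M_he+O(\|e\|^2)$, where $M_h\to D_0^{-1}J$.

Choose $q$ so close to $L(\beta_0)$ that, on $\mathcal C(\beta_0,q)$ and for large $n$, $R=0$ and $e^\top D_0D_h^{-1}\nabla Q_h\le-c\|e\|^2$. Let $\sigma$ be the exit time from this set. Theorem 2.1(i) with $t=0$ gives $P(\sigma>K)\to1$.

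Let $e_k=b_k-\beta_h$ and $r_k=E\{e_k^\top D_0e_k1(k\le\sigma)\}$. By (A3) and (A4),

$$r_k\le(1-ch^2)r_{k-1}+Ch^2/\lambda .$$

Since $k_0h^2/\log n\to\infty$, we have $r_k\le C/\lambda$ for $k\ge k_0$.

All sums below run over $k_0<k\le K$. Summing the increments and using (A3) and (A4) again gives

$$
e_K-e_{k_0}=-h^2M_h\sum e_{k-1}+\frac h{\sqrt\lambda}\sum\{D(b_{k-1})^{-1}Z_k+\eta_k\}1(k\le\sigma)+O_p\Big(\frac{K'h^2}\lambda\Big).
$$

The terms involving $\eta_k$ are martingale differences whose sum is $o_p(\sqrt{K'})$. The terms involving $Z_k$ are martingale differences with bounded fourth moments, and their average conditional covariance tends to $\nu D_0^{-1}$ in probability.

Divide by $K'h^2$. The left side and the last term become $O_p(N^{-2/3})$. Since $K'h^2\lambda\sim N$, the martingale central limit theorem shows that $\bar e=K'^{-1}\sum e_{k-1}$ satisfies

$$\sqrt N\,\bar e\xrightarrow{d}\mathcal N(0,\nu J^{-1}D_0J^{-1}).$$

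With probability tending to one, $U_k=V_kb_k$ for all $k$, so that $\widetilde\beta-\beta_h=(\sum V_k)^{-1}\sum V_ke_k$. For $k>k_0$,

$$E\{\|V_k-D_h(\beta_h)\|^21(k\le\sigma)\}\le C/\lambda+Cr_{k-1}\le C/\lambda .$$

The Cauchy–Schwarz inequality gives $\widetilde\beta-\beta_h=\{I+o_p(1)\}\bar e+O_p(N^{-2/3})$. The theorem follows from (A16) and $\sqrt N h^2=O(1)$. ∎

### Proof of Proposition 3.1

Let $X$ equal $1$ or $2$ with equal probability, and take $B=4$. Put $f(y\mid1)=g_1(y)$ and $f(y\mid2)=g_2(y/2)$. Here $g_1$ and $g_2$ are even, positive and smooth, with bounded derivatives. With $\epsilon=1/100$, they take the following values.

| $\beta$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $20g_1(\beta)$ | $1$ | $\epsilon$ | $\epsilon$ | $1/2$ |
| $20g_2(\beta)$ | $1$ | $1/2$ | $\epsilon$ | $\epsilon$ |

Between consecutive listed points, each function is constant if its end values agree, and has nonzero derivative otherwise. On $(3,\infty)$ both derivatives are negative, with tails chosen so that $\int g_1=1$ and $\int g_2=1/2$. Then $\beta_0=0$, $\mathcal S\subset\{0,\pm1,\pm2,\pm3\}$, and (C1)–(C3) hold. Moreover, $Q=(g_1+g_2)/2$ and $D=(g_1+4g_2)/2$.

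The increment in (4) is $hA-h^2R'$. The exponential bound used for $T$ shows that $P(|A|>\rho_n)$ is negligible, and $|A|\le C/h$ always. After truncating $A$ at $\rho_n$, the increment is bounded by $hn^{o(1)}$. It has mean $h^2\{L'+o(1)\}$ and variance $2h^2\gamma^{-1}\{D+o(1)\}$. Thus (1) holds with $(D^{-1},L)$ replaced by $(D,\widetilde L)$, where

$$\widetilde L(\beta)=\int_0^\beta\frac{L'(s)}{D(s)}\,ds .$$

The function $\widetilde L$ is of class $C^2$, tends to $-\infty$, and has the finite critical set $\mathcal S$. These properties, together with (1) and the smoothness and positivity of $D$, are all that the proof of Theorem 2.1(i) and (ii) uses. Both statements therefore hold for (4), with $\widetilde L$ in place of $L$.

Integrating over $[0,1]$, $[1,2]$ and $[2,3]$ gives

$$
\widetilde L(3)=\int_0^3\frac{g_1'+g_2'}{g_1+4g_2}\ \ge\ -\frac34+\frac14\log\frac{5\epsilon}{2+\epsilon}+\log\frac{1/2+4\epsilon}{5\epsilon}\ >\ 0=\widetilde L(0).
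$$

The minimum of $\widetilde L$ on $[0,3]$ is attained at $2$. Put $s_0=-\widetilde L(2)$.

If $t\le s_0$, part (i) with $q=\widetilde L(2)$ confines the iterates started at $3$ to $(2,\infty)$. If $t>s_0$, the depth of $0$ for $\widetilde L$ is less than $t$. Part (ii) with $G=\{|\beta|>1/2\}$ then gives $\pi_n([-1/2,1/2])\to0$ from every initial value. ∎
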